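# Is my system of ODEs $k$-cooperative in some coordinates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear system is $k$-positive if its flow preserves the set of vectors with at most $k-1$ sign variations. A nonlinear system is $k$-cooperative if its variational system is $k$-positive. Weiss and Margaliot determined which influence graphs take this form after permuting the state-variables and reversing some of their signs, and asked about more general transformations.

We treat time-varying and nonlinear transformations, for $n\ge4$ and $k\in\{2,\dots,n-2\}$. For sign patterns with an unconstrained diagonal, we show that the graph condition remains necessary when each system with the pattern may use its own Lyapunov transformation or its own diffeomorphism. For a single bounded linear time-varying system on the half-line, we show that a Lyapunov transformation to strictly $k$-positive form exists if and only if the system is exponentially separated at every index with the parity of $k$.

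As an application, we decide $k$-cooperativity up to arbitrary linear transformations for strongly connected Lotka-Volterra systems with sufficiently large self-limitation.

## I. Introduction

In models from biology and chemistry, the signs of the interactions are often known much better than their magnitudes. Sometimes the signs alone restrict the dynamics. The linear time-varying (LTV) system

$$\dot x=A(t)x,\qquad x\in\mathbb R^n, \tag{1}$$

is *$k$-positive* if a solution with at most $k-1$ sign variations at some time has at most $k-1$ at all later times. The nonlinear system

$$\dot x=f(x) \tag{2}$$

is *$k$-cooperative* if its variational system is $k$-positive [17]. The case $k=1$ gives positive and cooperative systems. Strongly $2$-cooperative systems have a Poincaré-Bendixson property [17], in the spirit of the theorem of Mallet-Paret and Smith [9]. See [3] for recent results on the recurrent dynamics of such cyclic systems.

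These definitions depend on the coordinates, whereas their dynamical consequences do not. Following a note of Smith on the case $k=1$ [15], Weiss and Margaliot [18] gave a graph-theoretic test for $k$-positivity up to permutations and signature matrices, for $2\le k\le n-2$. They closed by asking for an extension to more general transformations. We consider the following form of their question.

**Problem 1.** When does a time-varying or nonlinear change of coordinates make a system $k$-positive or $k$-cooperative?

For $k=1$, Mazenc and Bernard [10] used time-varying coordinates to make stable time-invariant linear systems positive. Forni and Sepulchre [6] replaced coordinates by invariant cone fields. It is also well known that strict positivity properties imply exponential separation of solutions: see [4] for tridiagonal systems, and Sontag's notes [16] for $k$-cooperative systems. We know of no earlier answer to Problem 1 for $2\le k\le n-2$.

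We give two answers, both for this range of $k$.

The first concerns all the systems that share an influence graph, with no constraint on the diagonal of the Jacobian. If the graph fails the test of [18], then some smooth system with this sign pattern is not $k$-cooperative in any $C^1$ coordinates. Also, some bounded LTV system with this pattern is not $k$-positive after any Lyapunov transformation. Passing to general cones for the $k$th compound system does not help (Thm. 1). Thus the test of [18] is exact for these much larger classes of transformations, even when the transformation is chosen separately for each system.

The second concerns a single bounded LTV system on $[0,\infty)$, with no sign pattern assumed. It can be made strictly $k$-positive by a Lyapunov transformation if and only if (iff) it is exponentially separated at every index $j\equiv k\pmod 2$ (Thm. 2). The main point is sufficiency, since the transformed matrix must have $n^2-3n$ entries that vanish identically.

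Section II collects the background. Section III states and proves the two theorems, and Section IV treats Lotka-Volterra systems.

## II. Preliminaries

We write $[i,j]=\{i,\dots,j\}$ for ranges of integers. Throughout, $n\ge4$, $k\in[2,n-2]$, and

$$\sigma:=(-1)^{k-1},\qquad \mathcal I:=\{j\in[1,n-1] : j\equiv k \pmod 2\}.$$

A prime denotes transposition, $e_i$ is the $i$th unit vector, $E_{pq}=e_pe_q'$, and $\mathbf 1=\sum_i e_i$. We use the Euclidean norm and its operator norm. A *monomial* matrix is a permutation matrix times an invertible diagonal matrix.

### A. $k$-positive systems

Let $\mathcal C$ be the closed convex cone of $n\times n$ matrices that satisfy

$$a_{ij}\ge0\ \text{ if }|i-j|=1,\qquad \sigma a_{1n}\ge0,\quad\sigma a_{n1}\ge0,\qquad a_{ij}=0\ \text{ if }1<|i-j|<n-1 .$$

Let $\mathcal C^\circ$ be the subset on which all $2n$ inequalities are strict.

By [17], system (1) is $k$-positive iff $A(t)\in\mathcal C$ for almost all $t$. Accordingly, we call a $C^1$ system (2) on an open set $k$-cooperative if $Df(x)\in\mathcal C$ for all $x$. We call (1) *strictly $k$-positive* if $A(t)$ lies in a fixed compact subset of $\mathcal C^\circ$ for almost all $t$.

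Let $\Phi(t,s)=\Phi_A(t,s)$ be the transition matrix of (1). We recall some facts on compound matrices [13]. The matrix $X^{(j)}$ consists of the $j\times j$ minors of $X$, and $(XY)^{(j)}=X^{(j)}Y^{(j)}$. The matrix $\Phi^{(j)}$ is the transition matrix of the additive compound $A^{[j]}(t)$. An off-diagonal entry of $A^{[j]}$ vanishes unless its row and column are indexed by sets $\rho\cup\{p\}$ and $\rho\cup\{q\}$ with $|\rho|=j-1$. It then equals $(-1)^\nu a_{pq}$, where $\nu$ is the number of elements of $\rho$ between $p$ and $q$.

**Fact 1.** *Let $j\in\mathcal I$. If (1) is $k$-positive, then $\Phi(t,s)^{(j)}\ge0$ entrywise for $t\ge s$. If it is strictly $k$-positive, then the entries of $\Phi(t+1,t)^{(j)}$ have a positive lower bound independent of $t$.*

Indeed, $\nu=0$ if $|p-q|=1$, and $\nu=j-1$ if $\{p,q\}=\{1,n\}$. So $A^{[j]}(t)$ is Metzler. In the strict case it dominates a constant irreducible Metzler matrix, since any $j$-set can be turned into any other by moving one element at a time by $\pm1$.

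### B. Influence graphs

A *sign pattern* is a matrix $\bar A\in\{*,+,-,0\}^{n\times n}$ whose diagonal entries are all $*$. A real matrix *admits* $\bar A$ if its entries are $\ge0$, $\le0$ and $=0$ where $\bar A$ has $+$, $-$ and $0$, respectively.

The *influence graph* of $\bar A$ has vertices $[1,n]$. For $p\neq q$ and $\omega=\pm1$, it has an edge $(p,q,\omega)$ from $q$ to $p$ with sign $\omega$ whenever $\omega E_{pq}$ admits $\bar A$. An off-diagonal $*$ thus gives two edges. Two vertices are *neighbors* if an edge joins them in either direction.

**Definition 1.** The pattern $\bar A$ is *$k$-admissible* if:

(a) every vertex has at most two neighbors;

(b) all edges between two neighbors $p,q$ have the same sign $\omega_{pq}$;

(c) every undirected cycle of length at least three has length $n$, and the product of the signs along it is $\sigma$.

**Proposition 1** ([18]). *The pattern $\bar A$ is $k$-admissible iff there is a signed permutation matrix $T$ such that $TAT^{-1}\in\mathcal C$ for every $A$ that admits $\bar A$.*

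We include the argument, because our formulation allows disconnected graphs and, unlike the arXiv version of [18], imposes no parity condition on a path. An admissible graph is an $n$-cycle or a union of disjoint paths. Number the vertices consecutively along the cycle or the paths, and reverse signs successively so that all edges between $i$ and $i+1$ are positive. In the case of a cycle, the remaining pair $\{1,n\}$ then has sign $\sigma$. Conversely, for any monomial $T$, the set $T^{-1}\mathcal CT$ is described by a $k$-admissible pattern, and deleting edges preserves admissibility.

### C. Lyapunov transformations

From now on, *LTV system* means (1) with $A$ measurable and essentially bounded on $[0,\infty)$. A *Lyapunov transformation* is a Lipschitz matrix function $T(t)$ with $T$ and $T^{-1}$ bounded. Two systems $A,B$ are *equivalent* if $T(t)\Phi_A(t,s)=\Phi_B(t,s)T(s)$ for some such $T$.

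Systems that agree after a finite time are equivalent. Also, equivalence can be checked at integer times. If

$$T_{m+1}\Phi_A(m+1,m)=\Phi_B(m+1,m)T_m,\qquad m\ge0, \tag{3}$$

with $T_m$ and $T_m^{-1}$ bounded, then $\Phi_B(t,0)T_0\Phi_A(0,t)$ is a Lyapunov transformation.

**Definition 2** (see [14]). System (1) is *(exponentially) separated at $j$* if there are a splitting $\mathbb R^n=V\oplus W$ with $\dim V=j$ and constants $C,\gamma>0$ such that

$$\frac{|w(t)|}{|w(s)|}\le Ce^{-\gamma(t-s)}\frac{|v(t)|}{|v(s)|},\qquad t\ge s\ge0, \tag{4}$$

for all nonzero solutions with $v(0)\in V$ and $w(0)\in W$.

We write $V(t)=\Phi(t,0)V$ and $W(t)=\Phi(t,0)W$. Separation is invariant under equivalence. For a constant matrix with eigenvalues ordered by decreasing real part, it means $\operatorname{Re}\lambda_j>\operatorname{Re}\lambda_{j+1}$.

## III. Main Results

### A. Sign patterns up to general transformations

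We first relax $k$-positivity to a condition that involves no coordinates. Consider proper cones (closed, convex, pointed, with nonempty interior) in $\mathbb R^{\binom nk}$.

A family of such cones $K(t)$, $t\ge0$, is *uniform* if there is a $\delta>0$ such that every $K(t)$ contains a ball of radius $\delta$ with center of norm at most one, and

$$|x+y|\ge\delta|x|\qquad\text{for all }x,y\in K(t). \tag{5}$$

A constant family is uniform. The family is *invariant* for (1) if $\Phi(t,s)^{(k)}K(s)\subseteq K(t)$ for $t\ge s$.

Similarly, a field of proper cones $K(x)$ is *invariant* for (2), with flow $\varphi_t$, if $D\varphi_t(x)^{(k)}K(x)\subseteq K(\varphi_t(x))$ for all $t\ge0$ for which the solution exists. Continuity of $K$ refers to the Hausdorff distance between intersections with the unit ball.

**Theorem 1.** *For a sign pattern $\bar A$, the following are equivalent.*

1. *$\bar A$ is $k$-admissible.*
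2. *Every LTV system that admits $\bar A$ is equivalent to a $k$-positive system.*
3. *Every LTV system that admits $\bar A$ has a uniform invariant family of cones.*
4. *Every $C^\infty$ system on $\mathbb R^n$ whose Jacobian admits $\bar A$ is mapped by some $C^1$ diffeomorphism to a $k$-cooperative system.*
5. *Every such $C^\infty$ system has a continuous invariant cone field.*

For $C^2$ changes of coordinates, one explicit system suffices. Let $\psi_{ij}(s)$ be $0$, $s^3$, $-s^3$ or $|s|^3$ when $\bar a_{ij}$ is $0$, $+$, $-$ or $*$, respectively. The Jacobian of

$$\dot x_i=x_i^2+\sum_{j\ne i}\psi_{ij}(x_j),\qquad i\in[1,n], \tag{6}$$

admits $\bar A$.

**Proposition 2.** *System (6) is mapped to a $k$-cooperative system by a $C^2$ diffeomorphism defined near the origin iff $\bar A$ is $k$-admissible.*

**Example 1.** Consider $\dot x_1=x_1^2$ and $\dot x_i=x_i^2+x_1^3$ for $i=2,3,4$. Vertex $1$ has three neighbors, so the system is not $2$-cooperative in any $C^2$ coordinates near the origin. Yet each of its Jacobians is triangular, and hence similar to a real Jordan matrix that lies in $\mathcal C$. The obstruction is therefore invisible in any single Jacobian.

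The proof of Thm. 1 begins with a combinatorial lemma. Its argument exchanges two tokens at a branching vertex, a move familiar from the study of identical particles on graphs [7].

**Lemma 1.** *Let $s$ be an alternating $\{\pm1\}$-valued function on $k$-tuples of distinct vertices. Suppose that*

$$s(p,\rho)=\omega\, s(q,\rho) \tag{7}$$

*for every edge $(p,q,\omega)$ and every $(k-1)$-tuple $\rho$ that avoids $p$ and $q$. Then $\bar A$ is $k$-admissible.*

*Proof.* Relation (7) is symmetric in $p,q$ and determines $\omega$. This gives (b).

Suppose that a vertex $c$ has three neighbors. Since $2\le k\le n-2$, there is a $(k-2)$-tuple $\rho$ that avoids these four vertices. For each of the three neighbors $p$, let $z_p=\omega_{cp}s(c,p,\rho)$. For two of them, (7) gives

$$s(p,q,\rho)=\omega_{cp}\omega_{cq}z_q,\qquad s(q,p,\rho)=\omega_{cp}\omega_{cq}z_p .$$

Hence $z_p=-z_q$. Three signs cannot be pairwise opposite, so (a) holds.

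Let $i_1,\dots,i_\ell$ be a cycle with $\ell\ge3$, and pick an integer $h$ with

$$\max\{1,k-n+\ell\}\le h\le\min\{\ell-1,k\}. \tag{8}$$

Start from $(i_1,\dots,i_h,\rho)$, where $\rho$ consists of $k-h$ vertices outside the cycle. Move the entry $i_h$ along the cycle to $i_\ell$. Then advance each of $i_{h-1},\dots,i_1$ by one step, and finally move $i_\ell$ to $i_1$. Every consecutive pair on the cycle is used once, and the result is $(i_2,\dots,i_h,i_1,\rho)$. By (7), the product of the signs along the cycle is $(-1)^{h-1}$.

If $\ell<n$, each upper bound in (8) exceeds each lower bound. Then $h$ can have either parity, a contradiction. So $\ell=n$ and $h=k$, which is (c). ∎

*Proof of Thm. 1.* By Prop. 1, condition 1) implies 2) and 4). By Fact 1, 2) implies 3): take $K(t)$ to be the preimage of the non-negative orthant under $T(t)^{(k)}$. In the same way 4) implies 5), with $T(t)$ replaced by the derivative of the diffeomorphism. It remains to show that each of 3) and 5) implies 1).

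*Step 1: a test system.* Let $\mathcal G$ be the finite set consisting of the diagonal matrices with entries in $\{0,\pm1\}$ and the matrices $\omega E_{pq}$, where $(p,q,\omega)$ is an edge. All of them admit $\bar A$. We construct a piecewise constant system with values in $\mathcal G$.

A *task* is a $k$-subset of $[1,n]$ or an edge. Assign tasks to $m=1,2,\dots$ so that each occurs infinitely often. Define inductively

$$\varepsilon_m=2^{-m}/\max\{1,\|H_1\|,\dots,\|H_{m-1}\|\},$$

a diagonal matrix $H_m$, and a matrix $F_m$, as follows.

- If the task is a set $\alpha$, then $F_m=0$. The diagonal of $H_m$ equals $e^m$ on $\alpha$ and $1$ elsewhere.
- If the task is an edge $(p,q,\omega)$, then $F_m=\omega E_{pq}$. The diagonal of $H_m$ equals $m/\varepsilon_m$ at $p$ and $1$ elsewhere.

The system runs through consecutive episodes. Episode $m$ has three phases, with transition matrices $H_m$, $e^{mF_m}=I+mF_m$ and $H_m^{-1}$, in this order. Each is generated by an element of $\mathcal G$. The net effect of the episode is

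$$H_m^{-1}(I+mF_m)H_m=I+\varepsilon_mF_m .$$

Let $\tau_m$ be the end of its first phase and $t_m$ the end of the episode. The limit $\Psi(t)=\lim_{l\to\infty}\Phi(t_l,t)$ exists and is invertible. Since $\|H_m^{-1}\|\le1$ and $\varepsilon_l\|H_m\|\le2^{-l}$ for $l>m$, we have

$$\Psi(t_m)=I+O(2^{-m}),\qquad H_m\Psi(t_m)H_m^{-1}=I+O(2^{-m}). \tag{9}$$

Also, $\Psi(\tau_m)=\Psi(t_m)H_m^{-1}(I+mF_m)$.

*Step 2: 3) implies 1).* Suppose that the test system has a uniform invariant family $K(t)$. By invariance, the cones $\tilde K(t)=\Psi(t)^{(k)}K(t)$ increase with $t$.

We claim that they all lie in one orthant. Otherwise there are $t$, $\alpha$ and $x,y\in\tilde K(t)$ with $x_\alpha=1$ and $y_\alpha=-1$. For large $m$ with task $\alpha$, the matrix

$$e^{-km}\big(H_m\Psi(t_m)^{-1}\big)^{(k)}$$

maps $x$ and $y$ into $K(\tau_m)$. By (9), the images converge to $e_\alpha$ and $-e_\alpha$. This contradicts (5) and proves the claim.

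Write the orthant as $\{x: s_\alpha x_\alpha\ge0\text{ for all }\alpha\}$. Extend $s_\alpha$ and $x_\alpha$ to alternating functions $s(\cdot)$ and $x(\cdot)$ of $k$-tuples. Fix an edge $(p,q,\omega)$ and a tuple $\rho$ as in (7), and let $m\to\infty$ through the episodes with this task.

The matrix $H_m^{(k)}$ preserves the orthant, so $(H_m\Psi(\tau_m))^{(k)}$ maps $K(\tau_m)$ into it. By (9),

$$(H_m\Psi(\tau_m))^{(k)}=(I+m\omega E_{pq})^{(k)}+o(1).$$

Hence, uniformly over $x\in K(\tau_m)$ with $|x|\le1+\delta$,

$$s(q,\rho)\,x(q,\rho)\ge-o(1),\qquad s(p,\rho)\big(x(p,\rho)+m\omega\,x(q,\rho)\big)\ge-o(1).$$

Suppose that (7) fails. Dividing the second inequality by $m$ and comparing with the first gives $x(q,\rho)=o(1)$, uniformly. This is impossible on a ball of radius $\delta$. So (7) holds, and Lemma 1 gives 1).

*Step 3: 5) implies 1).* Let $A_1,A_2,\dots$ list each element of $\mathcal G$ infinitely often. Choose smooth functions $b_m\ge0$, supported in $(0.9\cdot2^{-m},1.1\cdot2^{-m})$, with $b_m(2^{-m})=1$. Let $\theta_m(s)=\int_0^sb_m$, and define

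$$f_i(x)=\sum_{m\ge1}c_m\sum_{j=1}^n(A_m)_{ij}\Big(\theta_m(x_j)-\theta_m(x_i)+(x_i-2^{-m})\,b_m(x_i)\Big).$$

Here the $c_m>0$ decrease fast enough for the series and all its derivatives to converge uniformly. For $j\ne i$ we have $\partial_jf_i=\sum_mc_m(A_m)_{ij}b_m(x_j)$, so $Df$ admits $\bar A$. Each point $x^m=2^{-m}\mathbf 1$ is an equilibrium, and $Df(x^m)=c_mA_m$.

Let $K(x)$ be a continuous invariant cone field for $f$. Then $K(x^m)$ is invariant under $(e^{tA_m})^{(k)}$ for all $t\ge0$. Since $x^m\to0$, the cone $K(0)$ is invariant under $(e^{tA})^{(k)}$ for all $A\in\mathcal G$ and $t\ge0$. It is therefore a constant invariant family for the test system, and Step 2 gives 1). ∎

*Proof of Prop. 2.* Sufficiency follows from Prop. 1. For necessity, let $y=\phi(x)$ transform (6) into $\dot y=g(y)$ with $Dg\in\mathcal C$. We may assume that $\phi(0)=0$. Let $T=D\phi(0)$ and

$$z=T^{-1}\phi(x)=x+q(x)+o(|x|^2),$$

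where $q$ is homogeneous quadratic. Write the right-hand side of (6) as $F+G$, with $F_i(x)=x_i^2$. Since $\phi$ is $C^2$, we get $\dot z=h(z)$ with

$$h(z)=T^{-1}g(Tz)=F(z)+G(z)+Dq(z)F(z)-DF(z)q(z)+o(|z|^3). \tag{10}$$

The condition $Dg\in\mathcal C$ says that, near the origin, each $g_i$ is nondecreasing, nonincreasing or constant in each $y_j$ with $j\neq i$, as prescribed by $\mathcal C$. These properties pass to the pointwise limit

$$\lim_{\varepsilon\downarrow0}\varepsilon^{-2}g(\varepsilon y)=TF(T^{-1}y).$$

Thus $T\operatorname{diag}(z)T^{-1}\in\mathcal C$ for every $z\in\mathbb R^n$. The set $\mathcal C\cap(-\mathcal C)$ consists of the diagonal matrices. So $T$ conjugates diagonal matrices to diagonal matrices, and hence is monomial. It follows that $Dh$ admits a $k$-admissible pattern $\bar B$.

Let $u=\pm1$, and let $z$ be $ue_i$ or $u(e_i+e_j)$, with $j\ne i$. Then $F(z)=uz$, and Euler's identity gives

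$$(Dq(z)F(z))_i=2u\,q_i(z)=(DF(z)q(z))_i .$$

So the terms with $q$ cancel in the $i$th component of (10) along these rays, and

$$h_i\big(\varepsilon u(e_i+e_j)\big)-h_i(\varepsilon ue_i)=\varepsilon^3\psi_{ij}(u)+o(\varepsilon^3).$$

Given an edge $(i,j,\omega)$ of $\bar A$, choose $u$ with $u\psi_{ij}(u)=\omega$. By the mean value theorem, $\partial_jh_i$ has sign $\omega$ at some point. Hence every edge of $\bar A$ is an edge of $\bar B$, and $\bar A$ is $k$-admissible. ∎

### B. A single system up to Lyapunov transformations

A particular system may be $k$-positive in suitable coordinates even though its graph is not admissible. The next result determines when this happens strictly, and when it happens robustly.

**Theorem 2.** *For an LTV system $A$, the following are equivalent.*

1. *$A$ is separated at every $j\in\mathcal I$.*
2. *$A$ is equivalent to a strictly $k$-positive system.*
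3. *There is an $\varepsilon>0$ such that $A+Q$ is equivalent to a $k$-positive system whenever $\|Q\|_\infty<\varepsilon$.*

**Example 2.** Let $n=4$ and $k=2$, so that $\mathcal I=\{2\}$. Let $A$ be a constant matrix with eigenvalues $\pm i,-1,-1$. Every $B\in\mathcal C$ satisfies

$$\operatorname{tr}B^2\ge\sum_ib_{ii}^2\ge(\operatorname{tr}B)^2/n. \tag{11}$$

Since $\operatorname{tr}A^2=0$ and $\operatorname{tr}A=-2$, no constant transformation makes $A$ $2$-positive. However, $A$ is separated at $2$. So it is equivalent to a strictly $2$-positive system, and every small time-varying perturbation of it is equivalent to a $2$-positive system.

**Remark 1.** Millionshchikov [12] proved that the systems separated at every index are dense, in the uniform norm, among bounded piecewise continuous systems. We show below that condition 1) is open. Hence an open and dense subset of these systems is equivalent to strictly $k$-positive ones. By Thm. 1, every inadmissible pattern nevertheless contains a system that is not equivalent to any $k$-positive system.

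The proof uses three lemmas. The first brings a separated system close to a slowly varying diagonal one. It combines the classical devices of Perron triangularization, Steklov averaging and diagonal rescaling [1]. For $M,\gamma>0$, define the compact set

$$\Lambda=\{\lambda\in\mathbb R^n:\ \max_i|\lambda_i|\le M,\ \ \lambda_p-\lambda_q\ge\gamma\ \text{ whenever }p\le j<q\text{ for some }j\in\mathcal I\}.$$

**Lemma 2.** *Suppose that $A$ is separated at every $j\in\mathcal I$. Then there are $M,\gamma>0$ with the following property. For every $\eta>0$ there are $\lambda^m\in\Lambda$ and matrices $T_m$, with $T_m$ and $T_m^{-1}$ bounded, such that for all $m\ge0$*

$$|\lambda^{m+1}-\lambda^m|\le\eta,\qquad\big\|T_{m+1}\Phi(m+1,m)T_m^{-1}-e^{\operatorname{diag}\lambda^m}\big\|\le\eta .$$

*Proof.* Let $M=\|A\|_\infty$. Let $V_j\oplus W_j$, $j\in\mathcal I$, be splittings that satisfy (4) with a common constant $C$ and rate $2\gamma$. Choose $\tau>0$ with $Ce^{-2\gamma\tau}\le1/2$. For unit vectors $v\in V_j(s)$ and $w\in W_j(s)$,

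$$e^{M\tau}|v-w|\ge|\Phi(s+\tau,s)(v-w)|\ge\tfrac12e^{-M\tau}.$$

So the angle between $V_j(s)$ and $W_j(s)$ is bounded below. Consequently $|w(t)|/|x(t)|\to0$ for solutions with $w(0)\in W_j$ and $x(0)\notin W_j$.

For $j<l$ in $\mathcal I$, pick $w(0)\in W_j\setminus W_l$. If there were an $x(0)\in W_l\setminus W_j$, this ratio and its reciprocal would both tend to zero. Hence $W_l\subset W_j$.

We can therefore choose an invertible $U$ whose last $n-j$ columns span $W_j$, for every $j\in\mathcal I$. Factor $\Phi(m,0)U=O_mL_m$, with $O_m$ orthogonal and $L_m$ lower triangular with positive diagonal. Then

$$G_m=O_{m+1}'\Phi(m+1,m)O_m$$

is lower triangular. Its diagonal entries have the form $e^{a^m_i}$ with $|a^m_i|\le M$.

Consider $G_{m+N-1}\cdots G_m$. Its trailing block of order $n-j$ represents $\Phi(m+N,m)$ on $W_j(m)$. Its leading block of order $j$ represents this map on $V_j(m)$, once $V_j(t)$ is identified with $W_j(t)^\perp$ by orthogonal projection. By the angle bound, these identifications have uniformly bounded inverses. The diagonal entries of each block are its eigenvalues, so they lie between its extreme singular values. Thus (4) gives

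$$\sum_{l=m}^{m+N-1}(a^l_p-a^l_q)\ge2\gamma N-c,\qquad p\le j<q,$$

with $c$ independent of $m$ and $N$.

Let $\lambda^m=N^{-1}\sum_{l=m}^{m+N-1}a^l$. For $N$ large, $\lambda^m\in\Lambda$ and $|\lambda^{m+1}-\lambda^m|\le\eta$. Fix such an $N$. The vectors $d^m=\sum_{l<m}(\lambda^l-a^l)$ have entries bounded by $2MN$. Set

$$T_m=e^{\operatorname{diag}d^m}\operatorname{diag}(\beta,\beta^2,\dots,\beta^n)\,O_m' .$$

Then $T_{m+1}\Phi(m+1,m)T_m^{-1}$ is lower triangular with diagonal part $e^{\operatorname{diag}\lambda^m}$. Its other entries are $O(\beta)$, uniformly in $m$. Take $\beta>0$ small. ∎

The error in Lemma 2 cannot simply be absorbed into a matrix of $\mathcal C^\circ$, because $\mathcal C$ has empty interior. We absorb it into a transition matrix instead.

**Lemma 3.** *There are a continuous map $R$ from $\Lambda$ to the orthogonal matrices, a number $\eta_0>0$, and a compact set $\mathcal B\subset\mathcal C^\circ$ with the following property. If $\lambda\in\Lambda$ and*

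$$\|G-R(\lambda)e^{\operatorname{diag}\lambda}R(\lambda)'\|\le\eta_0,$$

*then $G=\Phi_B(1,0)$ for a piecewise constant $B$ with values in $\mathcal B$.*

*Proof.* Steps 1 and 2 adapt the construction of periodic Jacobi matrices with prescribed spectra [5]. Here the eigenvectors must remain continuous when eigenvalues cross.

*Step 1: a bordered diagonal matrix.* For $j\in\mathcal I$ let

$$\mu_j=\tfrac12\Big(\min_{p\le j}\lambda_p+\max_{q>j}\lambda_q\Big),$$

and for the other $l\in[1,n-1]$ let $\mu_l=\lambda_l$. Then $\mu_1>\dots>\mu_{n-1}$. The numbers $\mu_j$, $j\in\mathcal I$, strictly interlace the numbers $\lambda_l$, $l\in\mathcal I\cup\{n\}$. Hence

$$\frac{\prod_{l\in\mathcal I\cup\{n\}}(z-\lambda_l)}{\prod_{j\in\mathcal I}(z-\mu_j)}=z-a-\sum_{j\in\mathcal I}\frac{y_j^2}{z-\mu_j},$$

where $a$ and $y_j>0$ depend continuously on $\lambda$. Put $y_l=0$ for $l\in[1,n-1]\setminus\mathcal I$, and

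$$H(\lambda)=\begin{bmatrix}\operatorname{diag}\mu&y\\y'&a\end{bmatrix}. \tag{12}$$

An eigenvector of $H(\lambda)$ for $\lambda_l$ is $e_n+\sum_{j\in\mathcal I}y_j(\lambda_l-\mu_j)^{-1}e_j$ if $l\in\mathcal I\cup\{n\}$, and $e_l$ otherwise. These vectors are mutually orthogonal and continuous in $\lambda$. So

$$H(\lambda)=R_0(\lambda)\operatorname{diag}(\lambda)R_0(\lambda)',$$

with $R_0$ orthogonal and continuous.

*Step 2: a matrix in $\mathcal C^\circ$.* We construct an open neighborhood $\mathcal N$ of $H(\Lambda)$ in the symmetric matrices, and a smooth orthogonal matrix $O(H)$ on it, such that

$$S(H):=O(H)\,H\,O(H)'\in\mathcal C^\circ .$$

Near $H(\Lambda)$, the leading block of order $n-1$ has simple eigenvalues. It has a unique orthogonal diagonalizing matrix close to $I$, which depends smoothly on $H$. Conjugating by this matrix brings $H$ to the form (12), with $\mu$ and $y$ smooth in $H$.

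Let $\pi_l=\prod_{i\ne l}(\mu_l-\mu_i)^{-1}$. Its sign is $(-1)^{l-1}$, so $\sigma\pi_l<0$ for $l\notin\mathcal I$. For $l\in\mathcal I$, the entry $y_l$ has a positive lower bound on $H(\Lambda)$. So we can fix $\kappa>0$ with $y_l^2-4\kappa\sigma\pi_l>0$ on $H(\Lambda)$ for all $l$. If $\mathcal N$ is small enough, the functions

$$u_l=\frac\sigma2\Big(y_l+\sqrt{y_l^2-4\kappa\sigma\pi_l}\Big),\qquad v_l=\frac{\kappa\pi_l}{u_l}$$

are smooth and nonzero on $\mathcal N$. They satisfy $y=\sigma u+v$.

Let $D=\operatorname{diag}\mu$, and apply the Gram-Schmidt process to the independent vectors $u,Du,\dots,D^{n-2}u$. In the resulting basis of $\mathbb R^{n-1}$, the matrix $D$ is tridiagonal with positive sub- and superdiagonal. The vector $u$ is a positive multiple of the first basis vector. By Lagrange interpolation,

$$v'D^ru=\kappa\sum_l\pi_l\mu_l^r=\begin{cases}0,&0\le r\le n-3,\\ \kappa,&r=n-2.\end{cases}$$

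So $v$ is a positive multiple of the last basis vector. In this basis, completed by $e_n$, the matrix (12) therefore lies in $\mathcal C^\circ$. This defines $O(H)$.

*Step 3: a full neighborhood.* We use Krener's theorem [8] in the following form. Suppose that a finite set of matrices generates $\mathbb R^{n\times n}$ as a Lie algebra. Then, for every $\varepsilon>0$, there are members $B_1,\dots,B_{n^2}$ of the set such that

$$\tau\mapsto e^{\tau_1B_1}\cdots e^{\tau_{n^2}B_{n^2}}$$

is a local diffeomorphism at some point of $(0,\varepsilon)^{n^2}$.

The span of $\mathcal C^\circ$ contains all $E_{ii}$, $E_{i,i+1}$ and $E_{i+1,i}$, so $\mathcal C^\circ$ contains such a finite set. Hence there are matrices $g$, arbitrarily close to $I$, with the following property: every matrix in some neighborhood $\mathcal V$ of $g$ is a product of $n^2$ exponentials of matrices from one compact subset of $\mathcal C^\circ$.

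For $H\in\mathcal N$ define the symmetric matrix

$$F_g(H)=O(H)'\,\log\big(g'e^{S(H)}g\big)\,O(H).$$

The argument of the logarithm is positive definite, so $F_g(H)$ is smooth in $(g,H)$. Also $F_I(H)=H$. Fix $r>0$ such that the closed $r$-neighborhood of $H(\Lambda)$ lies in $\mathcal N$. Then fix $g$ as above, so close to $I$ that on this compact set $\mathrm{id}-F_g$ is bounded by $r$ and its derivative by $1/2$.

The map $X\mapsto(\mathrm{id}-F_g)(H(\lambda)+X)$ is then a contraction of the ball $\|X\|\le r$ of symmetric matrices, uniformly in $\lambda$. Its fixed point $X(\lambda)$ is continuous in $\lambda$, and $\tilde H=H(\lambda)+X(\lambda)$ satisfies $F_g(\tilde H)=H(\lambda)$. With $R(\lambda)=O(\tilde H)R_0(\lambda)$, this says

$$R(\lambda)e^{\operatorname{diag}\lambda}R(\lambda)'=g'e^{S(\tilde H)}g .$$

The matrices $S(\tilde H)$ range over a compact subset of $\mathcal C^\circ$. So there is an $\eta_0>0$, independent of $\lambda$, such that every $G$ within $\eta_0$ of this matrix equals $g'e^{S(\tilde H)}\tilde g$ with $\tilde g\in\mathcal V$. Since $\mathcal C^\circ$ is closed under transposition, $G$ is a product of $2n^2+1$ exponentials of matrices from a fixed compact subset of $\mathcal C^\circ$. Multiply these matrices by $2n^2+1$, and apply each for time $1/(2n^2+1)$. ∎

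The last lemma extracts separation from robust positivity. Its final step is a version of Millionshchikov's rotation method [11]; see also [2].

**Lemma 4.** *Let $j\in[1,n-1]$, let $Z$ be invertible, and let $c,\varepsilon>0$. Suppose that for every compactly supported $Q$ with $\|Q\|_\infty<\varepsilon$, and every integer $m\ge1$, there is a matrix $T$ with*

$$\|T\|,\ \|T^{-1}\|\le c,\qquad\big(T\,\Phi_{A+Q}(m,0)\,Z\big)^{(j)}\ge0. \tag{13}$$

*Then $A$ is separated at $j$.*

*Proof.* A *kick* multiplies the state, at an integer time $m\ge1$, by a matrix $h$ with $\|h-I\|\le\delta$. It is produced by the perturbation

$$Q(t)=\Phi(t,m)(h-I)\big(I+(t-m+1)(h-I)\big)^{-1}\Phi(m,t),\qquad m-1\le t\le m .$$

Fix $\delta\in(0,1)$ so small that every such $Q$ has norm at most $\varepsilon/2$. Then (13) applies to every finite sequence of kicks at distinct times.

Write $\Phi_m=\Phi(m,0)$. From the last kick onward, the perturbed transition matrix is $\Phi_m\Psi$. Here $\Psi$ is the product of the matrices $\Phi_l^{-1}h_l\Phi_l$ over the kicks, with later kicks on the left.

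Take singular value decompositions $\Phi_m=U_m\Sigma_mO_m'$, with the singular values in decreasing order. Choose a subsequence $m_l$ along which $O_{m_l}\to O$. Let $W$ be the span of the last $n-j$ columns of $O$. Let $V$ be the range of $ZY$, where $Y$ is an $n\times j$ Vandermonde matrix with positive maximal minors. We claim that

$$\Psi V\cap W=\{0\}\quad\text{for every finite sequence of kicks.} \tag{14}$$

Let $D=\operatorname{diag}((1+\delta)I_j,I_{n-j})$. The kick $U_mDU_m'$ at time $m$ contributes the factor $O_mDO_m'$. Append $r$ such kicks to the given sequence, at the times $m_{l+1},\dots,m_{l+r}$, with $l$ large. At time $m=m_{l+r}$ the transition matrix is

$$U_m\Sigma_mD^rX\Psi,$$

where $X\to O'$ as $l\to\infty$ with $r$ fixed. Choose $l=l(r)$ so that $X\to O'$ as $r\to\infty$.

Now divide the compound matrix in (13) by the first entry of the diagonal matrix $(\Sigma_mD^r)^{(j)}$. This entry exceeds each of the others by a factor of at least $(1+\delta)^r$. Along a subsequence, $TU_m$ converges to an invertible matrix. In the limit we get $ab'\ge0$, where $a\ne0$ and $b'\ne0$ is the first row of $(O'\Psi Z)^{(j)}$. So $b\ge0$ or $b\le0$. By the Cauchy-Binet formula, the top $j\times j$ minor of $O'\Psi ZY$ is nonzero. This proves (14). In particular, $\mathbb R^n=V\oplus W$.

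Let $x$ be a state at an integer time $t\ge1$, reached from $V\setminus\{0\}$ using kicks before time $t$. Then

$$\operatorname{dist}(x,W(t))>\delta|x|. \tag{15}$$

Otherwise a kick $I+(w-x)x'/|x|^2$ would send $x$ to some $w\in W(t)$, contrary to (14). In particular, the projection $\Pi_t$ onto $V(t)$ along $W(t)$ has norm at most $1/\delta$.

Finally, take integers $t>s\ge1$, and solutions $v,w$ that start in $V,W$ and have norm one at time $s$. Apply to $v$ the kick $I+\delta w(s)v(s)'$ at time $s$, and the kicks $I-\delta^2\Pi_m$ for $s<m<t$. The state at time $t$ is

$$x=\theta\, v(t)+\delta w(t),\qquad \theta=(1-\delta^2)^{t-s-1}.$$

By (15), $\theta|v(t)|>\delta|x|\ge\delta^2|w(t)|-\delta\theta|v(t)|$. Hence

$$|w(t)|\le2\delta^{-2}(1-\delta^2)^{t-s-1}|v(t)|.$$

Since $A$ is bounded, (4) follows for all real $t\ge s\ge0$. ∎

*Proof of Thm. 2.* Assume 1), and apply Lemmas 2 and 3. The set $\Lambda$, and hence $R$ and $\eta_0$, do not depend on $\eta$. Since $R$ is uniformly continuous, for small $\eta$ each matrix

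$$R(\lambda^{m+1})\,T_{m+1}\,\Phi(m+1,m)\,T_m^{-1}R(\lambda^m)'$$

is within $\eta_0$ of $R(\lambda^m)e^{\operatorname{diag}\lambda^m}R(\lambda^m)'$. So these matrices equal $\Phi_B(m+1,m)$ for a system $B$ with values in $\mathcal B$. By (3), condition 2) holds.

Assume 2), with Lyapunov transformation $T$. By Fact 1 there is an $\varepsilon>0$ such that, whenever $\|Q\|_\infty<2\varepsilon$, all the matrices

$$T(m+1)\,\Phi_{A+Q}(m+1,m)\,T(m)^{-1}$$

have positive minors of every order $j\in\mathcal I$. So Lemma 4, with $Z=T(0)^{-1}$, applies to every system $A+Q$ with $\|Q\|_\infty<\varepsilon$. All these systems satisfy 1), and hence 2). Thus 2) implies 1) and 3), and condition 1) is open.

Let $\mathcal X$ be the Banach space of bounded measurable $Q$ whose essential supremum over $[s,\infty)$ tends to zero as $s\to\infty$. Each $Q\in\mathcal X$ is a compactly supported function plus an arbitrarily small one. By openness, adding an element of $\mathcal X$ therefore preserves 1).

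Now assume 3). For a positive integer $c$ and an invertible rational matrix $Z$, let $\mathcal X_{c,Z}$ be the set of $Q\in\mathcal X$ for which (13) has a solution $T$ for every $m\ge1$ and every $j\in\mathcal I$. This set is closed, because $T$ ranges over a compact set.

These countably many sets cover the ball $\|Q\|_\infty<\varepsilon$ in $\mathcal X$. Indeed, suppose that $T(t)$ transforms $A+Q$ into a $k$-positive system $B$. The matrices with all minors positive form a nonempty open set, so we can choose a rational $Z$ with $T(0)Z$ in this set. Then

$$T(m)\,\Phi_{A+Q}(m,0)\,Z=\Phi_B(m,0)\,T(0)Z$$

has non-negative minors of every order $j\in\mathcal I$, by Fact 1.

By Baire's theorem, some $\mathcal X_{c,Z}$ has an interior point $Q_0$. By Lemma 4, $A+Q_0$ satisfies 1). Since $-Q_0\in\mathcal X$, so does $A$. ∎

## IV. An Application

Consider the Lotka-Volterra system

$$\dot x_i=x_i\Big(r_i-d\,x_i+\sum_{j\ne i}a_{ij}x_j\Big),\qquad x\in\mathbb R^n_+, \tag{16}$$

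where $d>0$ is the self-limitation and $A=(a_{ij})$ has zero diagonal. Let $J(x)$ be its Jacobian. In [18] the graph test is used as a sufficient condition for such systems. Since (16) is a perturbation of a decoupled quadratic system, like (6), one may expect the test to be necessary too. We prove this for arbitrary constant transformations.

**Proposition 3.** *Let $A$ be irreducible, and let $\bar A$ record the signs of its off-diagonal entries. There is a $d_0=d_0(A)$ such that, for all $d\ge d_0$ and $r\in\mathbb R^n$, the following are equivalent.*

1. *There is an invertible $T$ with $TJ(x)T^{-1}\in\mathcal C$ for all $x\in\mathbb R^n_+$.*
2. *$\bar A$ is $k$-admissible.*

*Proof.* We have

$$J(x)=\operatorname{diag}(r)-2d\operatorname{diag}(x)+N(x),\qquad N(x)=\operatorname{diag}(Ax)+\operatorname{diag}(x)A .$$

So $J(x)$ admits $\bar A$, and 2) implies 1) by Prop. 1. For the converse, it suffices to deduce 2) when 1) holds along a sequence $d\to\infty$, with $r$ and $T$ depending on $d$.

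Take $x=se_l$, divide by $2ds$, and let $s\to\infty$. This gives

$$B_l:=T\Big(-E_{ll}+\frac{N(e_l)}{2d}\Big)T^{-1}\in\mathcal C .$$

With $N=N(\mathbf 1)$, which does not depend on $d$, we get

$$C:=TNT^{-1}=2d\Big(I+\sum_lB_l\Big)\in\mathcal C .$$

We first rescale $T$ so that $C$ stays bounded. All terms in

$$\operatorname{tr}N^2=\sum_ic_{ii}^2+\sum_{i\ne j}c_{ij}c_{ji}$$

are non-negative, so each is bounded. The determinant $\det C=\det N$ is a polynomial in the $c_{ii}$ and the $c_{ij}c_{ji}$, plus $(-1)^{n-1}$ times the sum of the products along the two directed $n$-cycles. These two products cannot have opposite signs, so they are bounded as well. Hence there is a $\kappa\geq1$, independent of $d$, such that the product of $|c_{ij}|/\kappa$ along any directed cycle is at most one.

Let $w_i\ge1$ be the largest value of $\prod_{\nu=1}^{\ell}(|c_{i_{\nu-1}i_\nu}|/\kappa)$ over all sequences of distinct indices $i_0=i,i_1,\dots,i_\ell$, with $\ell\ge0$. Then $|c_{ij}|w_j\le\kappa w_i$ for $i\ne j$. Replace $T$ by $\operatorname{diag}(w)^{-1}T$, and normalize so that $\|T\|=1$. The matrices $B_l$ and $C$ remain in $\mathcal C$, and $C$ is now bounded.

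In each off-diagonal position, the entries of the $B_l$ have a common weak sign and sum to $c_{ij}/(2d)$. So they tend to zero. The diagonal entries of $B_l$ are bounded by (11). Along a subsequence we therefore have $T\to T_*\ne0$, $C\to C_*\in\mathcal C$, and $B_l\to D_l$ with $D_l$ diagonal. The limits satisfy

$$D_lT_*=-T_*E_{ll},\qquad C_*T_*=T_*N .$$

The kernel of $T_*$ is invariant under every $E_{ll}$, so it is a coordinate subspace. It is also invariant under the irreducible matrix $N$. Hence $T_*$ is invertible. It conjugates every $E_{ll}$ to a diagonal matrix, so it is monomial. Finally, $T_*NT_*^{-1}\in\mathcal C$, and $N$ has the same off-diagonal entries as $A$. This gives 2). ∎

## V. Conclusion

For $2\le k\le n-2$, the answer to Problem 1 depends on what is known about the system. If only the influence graph is known, Lyapunov transformations, diffeomorphisms and cone fields certify no more graphs than signed permutations do. If a bounded LTV system is known exactly, strict $k$-positivity up to a Lyapunov transformation is the same as exponential separation at every second index.

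For an individual nonlinear system, we have decided the question only for (6) under $C^2$ diffeomorphisms, and for (16) under linear transformations when $A$ is irreducible and $d$ is large. A test for a general nonlinear system remains open.

## References

[1] L. Ya. Adrianova, *Introduction to Linear Systems of Differential Equations*. Amer. Math. Soc., 1995.

[2] J. Bochi and M. Viana, "The Lyapunov exponents of generic volume-preserving and symplectic maps," *Ann. of Math.*, vol. 161, pp. 1423–1485, 2005.

[3] X. Cheng, Y. Zhang, and D. Zhou, "Statistical behavior of systems with nested invariant cones," arXiv:2609.14354, 2026.

[4] C. Fang, M. Gyllenberg, and Y. Wang, "Floquet bundles for tridiagonal competitive-cooperative systems with applications," arXiv:1205.2939, 2012.

[5] W. E. Ferguson, "The construction of Jacobi and periodic Jacobi matrices with prescribed spectra," *Math. Comp.*, vol. 35, pp. 1203–1220, 1980.

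[6] F. Forni and R. Sepulchre, "Differentially positive systems," *IEEE Trans. Automat. Control*, vol. 61, pp. 346–359, 2016.

[7] J. M. Harrison, J. P. Keating, J. M. Robbins, and A. Sawicki, "$n$-particle quantum statistics on graphs," *Comm. Math. Phys.*, vol. 330, pp. 1293–1326, 2014.

[8] A. J. Krener, "A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems," *SIAM J. Control*, vol. 12, pp. 43–52, 1974.

[9] J. Mallet-Paret and H. L. Smith, "The Poincaré-Bendixson theorem for monotone cyclic feedback systems," *J. Dyn. Differ. Equ.*, vol. 2, pp. 367–421, 1990.

[10] F. Mazenc and O. Bernard, "Interval observers for linear time-invariant systems with disturbances," *Automatica*, vol. 47, pp. 140–147, 2011.

[11] V. M. Millionshchikov, "A criterion for small change in the directions of solutions of a linear system of differential equations under small perturbations of its coefficients" (in Russian), *Mat. Zametki*, vol. 4, no. 2, pp. 173–180, 1968.

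[12] V. M. Millionshchikov, "Systems with integral separation are everywhere dense in the set of all linear systems of differential equations" (in Russian), *Differ. Uravn.*, vol. 5, no. 7, pp. 1167–1170, 1969.

[13] J. S. Muldowney, "Compound matrices and ordinary differential equations," *Rocky Mountain J. Math.*, vol. 20, pp. 857–872, 1990.

[14] K. J. Palmer, "Exponential separation, exponential dichotomy and spectral theory for linear systems of ordinary differential equations," *J. Diff. Eqns.*, vol. 46, pp. 324–345, 1982.

[15] H. L. Smith, "Is my system of ODEs cooperative?" online note, Arizona State University, 2012.

[16] E. D. Sontag, "Some intuition for why cooperative systems 'look 1-dimensional' and 2-cooperative systems 'look 2-dimensional'," arXiv:2607.27176, 2026.

[17] E. Weiss and M. Margaliot, "A generalization of linear positive systems with applications to nonlinear systems: Invariant sets and the Poincaré-Bendixson property," *Automatica*, vol. 123, 109358, 2021.

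[18] E. Weiss and M. Margaliot, "Is my system of ODEs $k$-cooperative?" arXiv:2003.09621, 2020.
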